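# Trial Complexity of the Initial Q-Function for Linear-Quadratic Control Problems With Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yan, Wang, Li, and Liu proposed to start policy iteration from a function that satisfies a Bellman inequality, so that no admissible policy has to be found by trial. In this paper, we determine how many trials such a function itself requires. We consider linear plants with $n$ states and quadratic utility under their assumption that the optimal cost of the next state is at most $\lambda$ times the utility, with discount factor $\gamma\ge1-1/(2\lambda)$. For fixed $n$, the minimax number of pass/fail trials is of exact order $\lambda^{n^2/2}$. The lower bound covers all continuous, positive definite, radially unbounded functions, and random quadratic functions attain it. For single-input plants, a continuously differentiable admissible policy requires order $\lambda^{n/2}$ trials, so the proposed start costs the $n$th power of the usual one. The upper bound rests on an exact formula that expresses a Gaussian matrix probability through the optimal Q-function and the optimal poles. We also bound the number of noisy samples needed to meet the inequality.**

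***Index Terms*—Adaptive dynamic programming (ADP), control Lyapunov function, lower bound, policy iteration, Q-function.**

## I. Introduction

Policy iteration is a basic method of adaptive dynamic programming (ADP), and its convergence theory normally starts from an admissible policy [2]. Yan *et al.* [1] analyzed its Q-function form under the condition of Rantzer [3], which bounds the optimal cost of the next state by $\lambda$ times the utility. Because admissible policies for unknown plants are hard to find, they gave a second way to start [1, Lemma 2 and Corollary 1]. It uses any positive definite function $Q_0$ such that $\gamma Q_0$ dominates its first Bellman update. For $\gamma=1$, this is the monotone initial condition of value iteration; see Heydari [4]. Since $Q_0$ is arbitrary, one may hope that a rich class of functions, such as neural networks, makes the condition easy to meet.

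Several lines of work bear on this question. Perdomo *et al.* [5] found stabilizing gains by increasing the discount factor, and Wu and Zhu [6] used a finite-horizon stage. Fu and Barmish [7] stabilized unknown plants by searching a list of controllers, and Fu [8] obtained a tight count of $2^n$ controllers for one family. Preiss and Sukhatme [9] introduced covering numbers for suboptimal linear-quadratic controllers and proved matching bounds in the scalar case. Tsiamis *et al.* [12] and Zeng *et al.* [13] constructed plants that are statistically hard to stabilize. Koochakzadeh and Makin [14] studied the sample complexity of Lyapunov-based control over prescribed hypothesis classes.

As far as we know, the number of Lyapunov-type functions needed for a class of plants has not been determined. Counting quadratic forms gives no lower bound, because a nonquadratic function can certify a set of plants that no quadratic function certifies [10], [11].

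In this paper, we determine this number for linear plants with $n$ states, $m$ inputs, quadratic utility, and $\lambda(1-\gamma)\le1/2$.

1. For fixed $n$, the minimax number of trials is $\Theta(\lambda^{n^2/2})$, whatever $m$ is. Nonquadratic functions improve only the constant.
2. For $m=1$, a continuously differentiable admissible policy is found in $\Theta(\lambda^{n/2})$ trials.
3. For every stabilizable plant, we compute exactly the probability that the Gram matrix of $n+1$ Gaussian states dominates that of their successors under Gaussian inputs.
4. For $n\ge2$, $m\le n$, and large $\lambda$, identifying the plant is an order-optimal way to obtain $Q_0$ from sufficiently noisy samples.

The lower bounds also hold for any class of nonlinear systems that contains these plants. The upper bounds are for linear plants only.

Section II defines the trial numbers, and Section III bounds them. Section IV treats noisy data. Section V gives examples, and Section VI concludes.

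## II. Problem Formulation

Consider the plant

$$x^+=Ax+Bu=Mz,\qquad z=(x,u)\in\mathbb R^{n+m},\quad M=[A,B],$$

with $n,m\ge1$, utility $U(z)=|z|^2$, and discount factor $0<\gamma\le1$. Let $\Pi z=x$, and let $V^*(x)$ be the infimum of $\sum_t\gamma^t|z_t|^2$ over input sequences. A policy is *admissible* if it is continuous, vanishes at the origin, stabilizes the plant, and has finite cost.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The positive constants $c,C$ are absolute unless subscripts show their dependence, and they may change from line to line. Throughout, $\lambda\ge2$.

*Assumption 1 ([1]):* $V^*(Mz)\le\lambda|z|^2$ for all $z$.

Let $\mathcal P$ be the set of plants that satisfy Assumption 1, and let $\mathcal U_\lambda$ be this set for $\gamma=1$. Clearly $\mathcal U_\lambda\subset\mathcal P$. Our upper bounds assume

$$\lambda(1-\gamma)\le1/2.\tag{1}$$

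Some such restriction is necessary. If $\lambda(1-\gamma)\ge1$, then $\mathcal P$ contains the unstabilizable plant $A=I$, $B=0$.

Under (1), the optimal policy of a plant in $\mathcal P$ is linear and satisfies

$$V^*(x)-V^*(x^+)=|z|^2-(1-\gamma)V^*(x^+)\ge|z|^2/2,$$

as in [15]. Hence it is admissible, its undiscounted cost is at most $2V^*$, and $\mathcal P\subset\mathcal U_{2\lambda}$.

For a stabilizable plant, let $x^{\mathsf T}Px$ and $K$ be the optimal cost and gain of the *undiscounted* problem. Its optimal Q-function has matrix $H=I+M^{\mathsf T}PM$, and

$$z^{\mathsf T}Hz=x^{\mathsf T}Px+(u-Kx)^{\mathsf T}S(u-Kx),\qquad S=I+B^{\mathsf T}PB.\tag{2}$$

Since $M^{\mathsf T}PM$ has rank at most $n$, every $M\in\mathcal U_{2\lambda}$ satisfies

$$P\succeq I,\qquad \|P\|\le\|H\|\le1+2\lambda,\qquad \det H\le(1+2\lambda)^n.\tag{3}$$

The set $\mathcal U_{2\lambda}$ is compact, because $M$ and $P$ are bounded on it and (2) passes to limits.

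*Definition 1:* Fix any open neighborhood $\Omega$ of the origin in $\mathbb R^{n+m}$, possibly the whole space. A *candidate* is a continuous, positive definite function $Q_0$ on $\mathbb R^{n+m}$ that tends to infinity with $|z|$. Put $V_0(x)=\min_uQ_0(x,u)$. The candidate *passes* for $M$ if

$$\gamma Q_0(z)\ge|z|^2+\gamma V_0(Mz),\qquad z\in\Omega.\tag{4}$$

This is the condition $\gamma Q_0\ge Q_1^{\mu_1}$ of [1, Lemma 2]. A network that is positive definite on a compact box around the origin extends to a candidate without changing (4) near the origin.

*Definition 2:* The *trial number* is

$$N_Q=\inf\ \sup_{M\in\mathcal P}\frac1{\Pr(Q_0\text{ passes for }M)},$$

where the infimum is over random candidates whose law does not depend on $M$. The number $N_\mu$ is defined in the same way, with random $C^1$ policies in place of candidates and admissibility in place of (4).

Thus $N_Q$ is the best worst-case expected number of independent trials.

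## III. Trial Complexity of the Initial Conditions

### A. Lower Bound for Arbitrary Functions

We first replace a candidate by a convex body, a standard step in robust control [10]. All convex bodies below are compact, symmetric about the origin, and have nonempty interior.

*Lemma 1:* For every candidate there are convex bodies $\mathcal E\subset\mathbb R^{n+m}$ and $\mathcal K=\Pi\mathcal E$ such that $M\mathcal E\subset\mathcal K$ whenever the candidate passes for $M$.

*Proof:* Choose $t>0$ so small that $\mathcal Z=\{Q_0\le t\}$ lies in $\Omega$. For $z\in\mathcal Z$, (4) gives $V_0(Mz)\le t$, that is, $Mz\in\Pi\mathcal Z$. Take $\mathcal E=\operatorname{conv}(\mathcal Z\cup-\mathcal Z)$. ∎

Next we construct stable matrices that rarely share an invariant body. Let $k\ge q\ge2$ be even, $h>0$, and $0<a\le1/(5q)$. Let $O$ be block diagonal with $k/2$ planar rotations. Their angles are $(2j-1)\pi/q$ for $1\le j\le q/2$, with multiplicities $m_j\le\lceil k/q\rceil$. Then $O^q=-I$.

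The symmetric matrices that commute with $O$ form a space of dimension $\sum_jm_j^2$. Let $\mathcal S$ be its orthogonal complement among symmetric matrices, and let $D=\dim\mathcal S$. Then

$$D\ge\frac{k^2}2\Big(1-\frac1q\Big),\qquad\text{and}\qquad D=\frac{k^2}2\ \text{ if }q=k.\tag{5}$$

Let $\Gamma$ be the orthogonal projection onto $\mathcal S$ of a $k\times k$ standard Gaussian matrix. An $i\times j$ standard Gaussian matrix has expected norm at most $\sqrt i+\sqrt j$ [16], so Jensen's inequality gives $\mathbb E\|\Gamma\|\le2\sqrt k$. Let $\Theta$ be $a\Gamma/(4\sqrt k)$ conditioned on $\|\Theta\|\le a$, an event of probability at least $1/2$. Define

$$R_\Theta=(I+\Theta)^{-1}O(I+\Theta),\qquad A_\Theta=e^{-1/h}R_\Theta.$$

Since $a\le1/10$,

$$\|A_\Theta^j\|\le\tfrac{11}9e^{-j/h},\qquad\sum_{j\ge1}\|A_\Theta^j\|^2\le\tfrac34h.\tag{6}$$

*Lemma 2:* For every convex body $\mathcal K\subset\mathbb R^k$,

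$$\Pr(A_\Theta\mathcal K\subset\mathcal K)\le2\Big(\frac{10q^2}{ah}\Big)^D.$$

*Proof:* We may assume $q\le h$, since otherwise the bound exceeds one. Suppose that $\Theta_1$ and $\Theta_2$ both give the inclusion. Put $T_i=I+\Theta_i$, $R_i=R_{\Theta_i}$, and $\Delta=\Theta_2-\Theta_1$. The matrix $R_1^{-1}R_2$ is similar to $I+E=O^{\mathsf T}T_1T_2^{-1}OT_2T_1^{-1}$, where

$$E=\Delta T_1^{-1}-O^{\mathsf T}\Delta T_2^{-1}O-O^{\mathsf T}\Delta T_2^{-1}O\Delta T_1^{-1}.$$

We estimate $\operatorname{tr}E^2$ from both sides.

Let $E_0=\Delta-O^{\mathsf T}\Delta O$, which is symmetric. Conjugation by $O$ is an isometry of $\mathcal S$ whose eigenvalues are $q$th roots of unity other than one. Hence

$$\|E_0\|_F\ge2\sin(\pi/q)\|\Delta\|_F\ge4\|\Delta\|_F/q.$$

Also,

$$\|E-E_0\|_F\le\Big(\frac{2a}{1-a}+\frac{2a}{(1-a)^2}\Big)\|\Delta\|_F\le5a\|\Delta\|_F\le\tfrac14\|E_0\|_F.$$

Therefore

$$\operatorname{tr}E^2\ge\big(1-\tfrac12-\tfrac1{16}\big)\|E_0\|_F^2\ge7\|\Delta\|_F^2/q^2.\tag{7}$$

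In the norm with unit ball $\mathcal K$, each $R_i$ has norm at most $e^{1/h}$. Since $R_i^{-1}=-R_i^{q-1}$, both $R_1^{-1}R_2$ and its inverse have norm at most $e^{q/h}$. Every eigenvalue $\zeta$ of $I+E$ thus satisfies $\big||\zeta|-1\big|\le2q/h$.

Moreover, $\|\Delta T_i^{-1}\|\le2/9$ gives $\|E\|<1/2$, so $\operatorname{Re}\zeta>1/2$. It follows that

$$\operatorname{Re}\big[(\zeta-1)^2\big]=(|\zeta|-1)^2-2(|\zeta|-\operatorname{Re}\zeta)(|\zeta|+\operatorname{Re}\zeta-1)\le4q^2/h^2.$$

Summing over the eigenvalues and using (7), we get $\|\Delta\|_F\le2q^2\sqrt k/(\sqrt7h)$.

The event therefore confines $\Gamma$ to a Euclidean ball of radius $r=8q^2k/(\sqrt7ah)$. The Gaussian measure of this ball is at most $(2\pi)^{-D/2}$ times its volume, hence at most $(er^2/D)^{D/2}$. Now use $D\ge k^2/4$ and $16\sqrt{e/7}<10$, and allow a factor of two for the conditioning. ∎

Lemma 2 will give the sharp exponent for even $n$. For odd $n$, we add one strongly controlled mode and need a further lemma. Its last step is an estimate of average cap volumes, of a type familiar in convex geometry [17]. We prove it with Minty's parametrization [18].

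*Lemma 3:* Let $n=k+1\ge3$, let $\mathcal K\subset\mathbb R^n$ be a convex body, and let $0<\tau\le1/2$. There is an even measurable function $g\ge0$, homogeneous of degree $-n$, with

$$\int_{S^{n-1}}g\le C_n\tau^{k/2},\tag{8}$$

that has the following property. Suppose that $b\ne0$, that $A^{\mathsf T}$ preserves $b^\perp$, and that $(A^{\mathsf T})^q=-(1-\tau)I$ on $b^\perp$ for some $q\ge1$. Suppose that $\mathcal C\subset\mathbb R^n$ is compact and that for every $x\in\mathcal K$ there is $v\in\mathbb R$ with

$$Ax+(v-\kappa^{\mathsf T}x)b\in\mathcal K\quad\text{for all }\kappa\in\mathcal C.\tag{9}$$

Then $\operatorname{vol}\mathcal C\le g(b)$.

*Proof:* If $g'$ works for $T\mathcal K$, then $g(b)=|\det T|g'(Tb)$ works for $\mathcal K$ and has the same spherical integral. By John's theorem [19], we may therefore assume $\mathbb B\subset\mathcal K\subset\sqrt n\,\mathbb B$, where $\mathbb B$ is the unit ball. By homogeneity, let $|b|=1$.

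Let $s$ be the support function of $\mathcal K$. For unit $\nu\perp b$, define

$$\mathcal K_\nu=\{x\in\mathcal K:\nu^{\mathsf T}x\ge(1-\tau)s(\nu)\},\qquad \ell(\nu,b)=\max\{t:tb\in\mathcal K_\nu-\mathcal K_\nu\}.$$

We may assume that $\mathcal C$ is nonempty. Then (9) gives $s(A^{\mathsf T}\nu)\le s(\nu)$ on $b^\perp$, and iterating this inequality yields

$$(1-\tau)s(\nu)\le s(A^{\mathsf T}\nu)\le s(\nu).\tag{10}$$

In particular, $A^{\mathsf T}$ has condition number at most $2n$ on $b^\perp$.

Take distinct $\kappa,\kappa'\in\mathcal C$ with $d=\kappa-\kappa'\perp b$. For unit $\nu\perp b$, choose $x\in\mathcal K$ with $\nu^{\mathsf T}Ax=s(A^{\mathsf T}\nu)$. By (10), both points given by (9) lie in $\mathcal K_\nu$. Hence $|d^{\mathsf T}x|\le\ell(\nu,b)$.

If $A^{\mathsf T}\nu/|A^{\mathsf T}\nu|$ is within $1/(2\sqrt n)$ of $d/|d|$, then $d^{\mathsf T}x\ge|d|/2$. By the bound on the condition number, this happens for a fraction at least $c_n$ of the unit vectors $\nu\perp b$. Thus $|d|^k\le C_n\operatorname{avg}_{\nu\perp b}\ell(\nu,b)^k$, which bounds the diameter of each slice of $\mathcal C$ orthogonal to $b$.

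Taking $x=b$ in (9) shows that $\mathcal C$ has width at most $2\sqrt n$ in the direction $b$. By Fubini's theorem,

$$\operatorname{vol}\mathcal C\le g(b):=C_n\operatorname{avg}_{\nu\perp b}\ell(\nu,b)^k.$$

It remains to prove (8). Exchanging the averages over $b$ and $\nu$ gives

$$\int g=C_n\int\operatorname{vol}_k\big((\mathcal K_\nu-\mathcal K_\nu)\cap\nu^\perp\big)\,d\nu\le\frac{C_n}\tau\int\operatorname{vol}\mathcal K_\nu\,d\nu.\tag{11}$$

The inequality holds because $\mathcal K_\nu-\mathcal K_\nu$ contains a cone of height $\tau$ over this section, and has volume at most $4^n\operatorname{vol}\mathcal K_\nu$ by the Rogers–Shephard inequality [19].

The last integral in (11) is the measure of the pairs $(x,\nu)$ with $x\in\mathcal K_\nu$. Substitute $y=x+\nu$. Since $\nu^{\mathsf T}y\ge(1-\tau)(s(\nu)+1)$, the point $y$ lies in $\mathcal K+\mathbb B$ but not in the interior of $(1-\tau)(\mathcal K+\mathbb B)$. This shell has volume at most $C_n\tau$.

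Two pairs with the same $y$ satisfy

$$|\nu-\nu'|^2=(\nu-\nu')^{\mathsf T}(x'-x)\le2\sqrt n\,\tau.$$

For each $y$, the possible $\nu$ thus have spherical measure at most $C_n\tau^{k/2}$. The integral is at most $C_n\tau^{1+k/2}$, and (8) follows. ∎

*Theorem 1:* Let $0<\gamma\le1$.

1. There is a random plant in $\mathcal U_\lambda$ for which every candidate passes with probability at most $C_n\lambda^{-n^2/2}$. Hence $N_Q\ge c_n\lambda^{n^2/2}$.
2. Let $n\ge2$, $k=2\lfloor n/2\rfloor$, and $q=\min\{k,2\lceil\frac12\ln\lambda\rceil\}$. Then
$$N_Q\ge\frac12\Big(\frac\lambda{140q^3}\Big)^{k^2/2}.$$

*Proof:* A bound on the passing probability of every candidate for a random plant bounds $1/N_Q$, by Fubini's theorem.

Let $n\ge2$ and $k=2\lfloor n/2\rfloor$. Take $h=\lambda$, $a=1/(5q)$, $B=0$, and $A=A_\Theta$, padded with a zero row and column if $n$ is odd. By (6), the zero policy shows that $M\in\mathcal U_\lambda$. If a candidate passes, the projection of its body $\mathcal K$ onto the first $k$ coordinates is invariant under $A_\Theta$. By Lemma 2, this has probability at most $2(50q^3/\lambda)^D$.

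The choice $q=k$ proves part 1 for even $n$. Part 2 follows from (5), since either $q=k$ or $\lambda^{1/q}\le e$, and $50e<140$.

Now let $n=k+1$ be odd. By enlarging $C_n$, we may assume $h:=\lambda/33\ge2n$. Take $q=k$ and $a=1/(5k)$. Draw $w\in\mathbb R^k$ and $\kappa\in\mathbb R^n$ uniformly from the unit balls, independently of each other and of $\Theta$. Put $b=(w,1)$ and $J_w=[I_k,-w]$, and consider the plant

$$x^+=(A_\Theta J_wx,\,0)+\sqrt h\,(u_1-\kappa^{\mathsf T}x)\,b.\tag{12}$$

If $n=1$, the first term is absent. Since $J_wb=0$, we have $J_wx^+=A_\Theta J_wx$.

By (6), the policy $u=(\kappa^{\mathsf T}x,0,\dots,0)$ has undiscounted cost at most $2|x|^2+\frac32h|J_wx|^2$. For every $z$, we have $|J_wx^+|^2\le3|z|^2$ and $|x^+|^2\le(6+8h)|z|^2$. The cost from $x^+$ is thus at most $32.5h|z|^2$, so $M\in\mathcal U_\lambda$.

Fix a candidate and its bodies $\mathcal E,\mathcal K$. If $n=1$, apply Lemma 1 to a point of $\mathcal E$ above an endpoint of $\mathcal K$. Any two passing values then satisfy $\sqrt h|\kappa-\kappa'|\le2$, which proves the claim.

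Let $n\ge3$. Passing implies $A_\Theta J_w\mathcal K\subset J_w\mathcal K$. For each $w$, this event has probability at most $C_nh^{-k^2/2}$ by Lemma 2.

For fixed $(w,\Theta)$, let $\mathcal C$ be the set of vectors $\sqrt h\,\kappa$ for which $M\mathcal E\subset\mathcal K$. Lemma 3 applies to the map $x\mapsto(A_\Theta J_wx,0)$ with $\tau=1-e^{-k/h}\le k/h$. Hence $\kappa$ passes with conditional probability at most $C_nh^{-n/2}g(w,1)$. Finally,

$$\int_{\mathbb R^k}g(w,1)\,dw=\tfrac12\int_{S^{n-1}}g\le C_nh^{-k/2}.$$

The total probability is at most $C_nh^{-(k^2+k+n)/2}=C_nh^{-n^2/2}$. ∎

*Remark 1:* Adaptive search with pass/fail answers does not help. Its guesses up to the first success are those it would make if all answers were negative. By part 1, $N$ such trials succeed with probability at most $C_nN\lambda^{-n^2/2}$.

*Remark 2:* The bounds on $N_Q$ persist if only controllable plants are allowed. The plants above satisfy Assumption 1 strictly under a stabilizing linear policy, so they are interior points of $\mathcal U_\lambda$. Condition (4) is closed in $M$, so the passing probability of a random candidate is upper semicontinuous in $M$. Controllable plants are dense, and the claim follows.

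*Remark 3:* One may relax (4) to $\gamma^\ell Q_0\ge Q_\ell^{\mu_1}$, where $Q_\ell^{\mu_1}$ results from $\ell$ evaluation steps under the greedy policy. For $B=0$, this implies $V_0(A^\ell x)\le Q_0(z)$. In the first construction, take $q=k$ and replace $O$ by an orthogonal $\ell$th root. Lemma 2 with $h=\lambda/\ell$ shows that at least $\frac12\big(\lambda/(50k^3\ell)\big)^{k^2/2}$ trials are still needed.

### B. Matching Upper Bound for Quadratic Functions

Let $Z$ be an $(n+m)\times j$ standard Gaussian matrix, whose columns are $j$ state-action samples. Define

$$p_j(M)=\Pr\big[(MZ)(MZ)^{\mathsf T}\prec(\Pi Z)(\Pi Z)^{\mathsf T}\big].$$

We compute $p_{n+1}$ exactly and deduce a lower bound on $p_n$. For a matrix $F$ with eigenvalues $f_1,\dots,f_n$ in the open unit disk, write

$$d_F=\prod_{i\le l}(1-f_if_l).$$

This is the determinant of the map $\mathcal L\Sigma=\Sigma-F\Sigma F^{\mathsf T}$ on symmetric matrices.

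*Lemma 4:* Let $F\in\mathbb R^{n\times n}$ with $\|F\|<1$, and let $E\in\mathbb R^{n\times(n+1)}$. For every Borel function $\psi\ge0$ that vanishes outside the positive definite cone,

$$\int\psi\big(XX^{\mathsf T}-(FX+E)(FX+E)^{\mathsf T}\big)\,dX=\frac1{d_F}\int\psi(XX^{\mathsf T})\,dX,$$

where $X$ ranges over $\mathbb R^{n\times(n+1)}$.

*Proof:* For $X$ with $j\ge n$ columns, the map $X\mapsto\Sigma=XX^{\mathsf T}$ sends Lebesgue measure to a multiple of $(\det\Sigma)^{(j-n-1)/2}d\Sigma$ [20]. For $j=n+1$, this density is constant on the cone. Since $\mathcal L^{-1}$ maps the cone into itself, the case $E=0$ follows.

For real $s$, put $\Phi_s(X)=XX^{\mathsf T}-(FX+sE)(FX+sE)^{\mathsf T}$. Let $\rho(s,W)$ be the density, at $W\succ0$, of the image of Lebesgue measure under $\Phi_s$. We show that $\rho$ does not depend on $s$.

First, $\rho$ is real analytic. The map $(s,X)\mapsto(s,\Phi_s(X))$ is proper, because $\|F\|<1$. To see that it is a submersion where $\Phi_s(X)\succ0$, note that there $X$ has full row rank and $FX+sE=XR$ with $\|R\|<1$. A symmetric matrix $\Lambda$ orthogonal to the range of the derivative of $\Phi_s$ satisfies $\Lambda X=F^{\mathsf T}(\Lambda X)R$. This forces $\Lambda X=0$, and hence $\Lambda=0$.

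Lift the coordinate vector fields by the pseudoinverse of the derivative. Their flows trivialize the map analytically near each compact fiber. Thus $\rho$ is locally the integral of a jointly analytic function over a fixed compact manifold, and so is analytic.

Second, each Taylor coefficient $\rho_i(W)=\partial_s^i\rho(0,W)$ is a polynomial on the cone. For smooth $\psi$ with compact support in the cone, the chain rule gives a finite sum

$$\int\psi\rho_i\,dW=\sum_\alpha\int(\partial^\alpha\psi)\big(\mathcal L(XX^{\mathsf T})\big)\,a_\alpha(X)\,dX,$$

with polynomials $a_\alpha$ that do not depend on $\psi$. Average $a_\alpha$ over right multiplication by orthogonal matrices. An invariant polynomial is a polynomial in $XX^{\mathsf T}$ [21]. Since the density of $XX^{\mathsf T}$ is constant, the sum becomes $\sum_\alpha\int(\partial^\alpha\psi)\,b_\alpha\,dW$ with polynomials $b_\alpha(W)$. Integration by parts proves the claim.

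Third, $\Phi_{ts}(tX)=t^2\Phi_s(X)$, and $X$ has twice the dimension of $W$. Hence $\rho(ts,t^2W)=\rho(s,W)$ for $t>0$, and

$$\rho_i(W)=t^i\rho_i(t^2W).$$

Letting $t\to0$ shows that the polynomial $\rho_i$ vanishes for $i\ge1$. By analyticity, $\rho(1,W)=\rho(0,W)$. ∎

*Theorem 2:* Let $(A,B)$ be stabilizable, let $H$ and $K$ be as in (2), and let $f_1,\dots,f_n$ be the eigenvalues of $A+BK$. Then

$$p_{n+1}(M)=\frac{(\det H)^{-(n+1)/2}}{\prod_{i\le l}(1-f_if_l)},\tag{13}$$

and, with an absolute constant $c$,

$$p_n(M)\ge c^{n^2}(\det H)^{-n/2}.\tag{14}$$

*Proof:* Use the coordinates $\tilde x=P^{1/2}x$ and $\tilde u=S^{1/2}(u-Kx)$. This change has determinant $(\det H)^{1/2}$. The plant becomes $\tilde x^+=F\tilde x+G\tilde u$ with $F$ similar to $A+BK$, and (2) becomes

$$|z|^2=|\tilde x|^2+|\tilde u|^2-|F\tilde x+G\tilde u|^2.$$

In particular, $\|[F,G]\|<1$.

Let $X$ and $Y$ be the state and input rows of $Z$ in these coordinates. Put $W=XX^{\mathsf T}-(FX+GY)(FX+GY)^{\mathsf T}$. Then $\|Z\|_F^2=\operatorname{tr}W+\|Y\|_F^2$, and

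$$p_j=\frac{(\det H)^{-j/2}}{(2\pi)^{(n+m)j/2}}\int_{W\succ0}e^{-(\operatorname{tr}W+\|Y\|_F^2)/2}\,dX\,dY.\tag{15}$$

For $j=n+1$, apply Lemma 4 with $E=GY$ for each $Y$. A standard Gaussian integral remains, and (13) follows.

We turn to (14). The quantities $p_j$, $P$, and $\det H=\det(I+PMM^{\mathsf T})$ depend on $B$ only through $BB^{\mathsf T}$. We may therefore assume $m=n$. Put $r^2=4n(n+1)$ and

$$\mathcal G_j=\{(X,Y):W\succ0,\ \operatorname{tr}W+\|Y\|_F^2\le r^2\},$$

where $X$ and $Y$ have $j$ columns.

The event $W\succ0$ is scale invariant, so it is independent of $\|Z\|_F$. For $j=n+1$, Markov's inequality gives $\Pr(\|Z\|_F\le r)\ge1/2$. Hence (13) and (15) yield

$$\operatorname{vol}\mathcal G_{n+1}\ge\frac{(2\pi)^{n(n+1)}}{2d_F},\qquad p_n\ge\frac{e^{-r^2/2}\operatorname{vol}\mathcal G_n}{(2\pi)^{n^2}(\det H)^{n/2}}.\tag{16}$$

The indicator $\chi$ of $\mathcal G_{n+1}$ is invariant under simultaneous right rotation of $X$ and $Y$. The linear Blaschke–Petkantschin formula [22] therefore gives

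$$\operatorname{vol}\mathcal G_{n+1}=\tfrac12\operatorname{area}(S^n)\int|\det X'|\,\chi([X',0],[Y',y])\,dX'\,dY'\,dy,$$

where $X'$ and $Y'$ are square and $\frac12\operatorname{area}(S^n)<17$. Deleting the last columns adds $Gyy^{\mathsf T}G^{\mathsf T}$ to $W$, and $|Gy|\le|y|$. So $\chi=1$ implies $(X',Y')\in\mathcal G_n$ and $|y|\le r$. Thus

$$\operatorname{vol}\mathcal G_{n+1}\le17(2r)^n\,\sup_{\mathcal G_n}|\det X|\ \operatorname{vol}\mathcal G_n.\tag{17}$$

To bound the supremum, pass to a unitary basis in which $F$ is lower triangular. Put $\epsilon_i=1-|f_i|^2$. Each row of $[F,G]$ has norm at most one, so the $i$th row of $G$ has norm at most $\sqrt{\epsilon_i}$. Each $2\times2$ principal submatrix $F'$ of $F$ satisfies $\det(I-F'^*F')\ge0$, which gives $|F_{il}|^2\le\epsilon_i\epsilon_l$ for $l<i$.

For $(X,Y)\in\mathcal G_n$, let $X_i$ be the $i$th row of $X$, and set

$$s_i=\sqrt{\epsilon_i}\,|X_i|,\qquad t_i=r+\sum_{l<i}s_l.$$

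The $i$th row of $FX+GY$ has norm at most $|f_i||X_i|+\sqrt{\epsilon_i}\,t_i$. Consequently,

$$t_i^2\ge r^2\ge W_{ii}\ge s_i^2-2s_it_i-t_i^2.$$

This gives $s_i\le3t_i$, and then $s_i\le4^ir$ by induction. By Hadamard's inequality,

$$|\det X|\le2^{n(n+1)}r^n\prod_i\epsilon_i^{-1/2}.$$

In $d_F$, a real eigenvalue contributes a factor $\epsilon_i\le\epsilon_i^{1/2}$. A conjugate pair contributes a factor $(\epsilon_i\epsilon_l)^{1/2}$, and all other factors have modulus at most two. Hence

$$d_F\sup_{\mathcal G_n}|\det X|\le2^{3n(n+1)/2}r^n.$$

Combining this with (16) and (17), we obtain

$$p_n(\det H)^{n/2}\ge\frac{e^{-r^2/2}}{34\,(2r^2)^n\,2^{3n(n+1)/2}}\ge c^{n^2}.\qquad∎$$

*Theorem 3:* Under (1), $N_Q\le(C\lambda)^{n^2/2}$ with an absolute constant $C$. The bound is attained by random quadratic candidates, even for $\Omega=\mathbb R^{n+m}$.

*Proof:* Let $Z$ be Gaussian with $n$ columns. Write its state and input rows as $Z_x$ and $Z_u$, and put $K_Z=Z_uZ_x^{-1}$. For $t>0$, define

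$$Q_0(z)=t|Z_x^{-1}x|^2+t^2|u-K_Zx|^2.\tag{18}$$

This candidate passes on the whole space if the quadratic form

$$|Z_x^{-1}x|^2-|Z_x^{-1}Mz|^2+t|u-K_Zx|^2-|z|^2/(\gamma t)\tag{19}$$

is positive definite. Let $\phi_t(M)$ be the probability that it is.

The event defining $p_n$ says that $\|Z_x^{-1}MZ\|<1$. Equivalently, the first two terms of (19) are positive definite on the subspace $u=K_Zx$. On this event, (19) is positive definite for all large $t$. By (3) and (14), for $M\in\mathcal U_{2\lambda}$,

$$\lim_{t\to\infty}\phi_t(M)\ge p:=c^{n^2}(1+2\lambda)^{-n^2/2}.$$

The function $\phi_t(M)$ is nondecreasing in $t$ and lower semicontinuous in $M$. The open sets $\{\phi_t>p/2\}$ thus increase and cover the compact set $\mathcal U_{2\lambda}$. A single $t$ therefore works for all of $\mathcal P$, and $N_Q\le2/p$. ∎

*Corollary 1:* Assume (1).

1. For fixed $n$, $N_Q=\Theta(\lambda^{n^2/2})$.
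2. As $\lambda\to\infty$, $\ln N_Q=(1+o(1))\frac{n^2}2\ln\lambda$ uniformly in $n$ and $m$.
3. For fixed $n$ and $m$, the shortest list that contains a passing candidate for every plant in $\mathcal P$ has between $c_n\lambda^{n^2/2}$ and $C_{n,m}\lambda^{n^2/2}\ln\lambda$ entries.

*Proof:* Part 1 combines Theorems 1 and 3. For the lower bound in part 2, use Theorem 1.2 for large $n$ and Theorem 1.1 for the finitely many remaining $n$.

The lower bound in part 3 follows by drawing uniformly from the list. For the upper bound, consider the sets of $Z$ on which (19) is positive definite. They form a semialgebraic family, so their VC dimension is bounded in terms of $n$ and $m$ [23]. For $M\in\mathcal P$ and the $t$ chosen above, each has probability at least $p/2$. By the $\varepsilon$-net theorem [24], some set of $C_{n,m}p^{-1}\ln(2/p)$ matrices meets all of them. ∎

Thus, for fixed $n$ and $m$, selecting a valid $Q_0$ takes $\frac{n^2}2\log_2\lambda+O(\ln\ln\lambda)$ bits of information about the plant in the worst case.

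### C. Comparison With an Initial Admissible Policy

The upper bound below is a robustness argument in the spirit of the gap metric [25].

*Theorem 4:* Under (1), $N_\mu\le C_{n,m}\lambda^{nm/2}$. If $m=1$, then also $N_\mu\ge c_n\lambda^{n/2}$. Hence, for single-input plants of fixed order,

$$N_Q=\Theta(N_\mu^{\,n}).$$

*Proof:* Draw a uniformly random $n$-dimensional subspace of $\mathbb R^{n+m}$. It is almost surely the graph of a gain, which we use as the policy.

Suppose that every unit vector $z$ of the subspace is at distance less than $\theta=(1+2\lambda)^{-1/2}$ from the graph of $K$. The last term of (2) vanishes on that graph and has norm at most $1+2\lambda$. It is therefore less than $|z|^2$, and (2) gives $(Mz)^{\mathsf T}PMz<x^{\mathsf T}Px$. So the gain is stabilizing. The Grassmannian has dimension $nm$, and this event has probability at least $c_{n,m}\theta^{nm}$.

For the lower bound, we may assume $L^2:=\lambda/(6n)\ge1$. Draw $\kappa$ uniformly from the unit ball, and consider

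$$x_i^+=x_{i+1}\quad(i<n),\qquad x_n^+=L(u-\kappa^{\mathsf T}x).$$

The policy $u=\kappa^{\mathsf T}x$ has cost at most $2n|x|^2$, and $|x^+|^2\le3L^2|z|^2$. Hence the plant lies in $\mathcal U_\lambda$.

If a $C^1$ policy $\mu$ is admissible, the linearized closed loop has spectral radius at most one. The entries of $L(\nabla\mu(0)-\kappa)$ are, up to sign, coefficients of its characteristic polynomial, so they are bounded by $2^n$. This has probability at most $C_nL^{-n}$. ∎

## IV. Initialization From Noisy Data

A learner may have more than pass/fail answers. Indeed, $n+m$ exact, linearly independent samples determine a linear plant. Suppose instead that the learner chooses points $z_1,\dots,z_N$ with $|z_i|\le1$, possibly adaptively, and observes $Mz_i+\sigma\xi_i$. Here $\sigma>0$, and the $\xi_i$ are independent standard Gaussian vectors. Algorithm 1 is the direct model-based method.

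**Algorithm 1** Initialization by Identification

1. Set $\eta=1/(10(1+2\lambda))$.
2. Sample each coordinate vector $\lceil16\sigma^2(n+m)/\eta^2\rceil$ times, and average to obtain an estimate $\hat M$.
3. Choose $M'\in\mathcal U_{2\lambda}$ nearest to $\hat M$ in spectral norm, and compute its matrices $P'$ and $H'$.
4. Return $Q_0(z)=(2/\gamma)z^{\mathsf T}H'z$.

*Theorem 5:* Assume (1).

1. For every $M\in\mathcal P$, Algorithm 1 returns a passing candidate with probability at least $1/2$. It uses at most $C\sigma^2(n+m)^2\lambda^2+n+m$ samples.
2. If $n\ge2$ and $\lambda\ge10^4$, every method with this guarantee needs $N\ge c\sigma^2n^2\lambda^2$.

*Proof:* 1) The Gaussian norm bound gives $\mathbb E\|\hat M-M\|\le\eta/2$. With probability at least $1/2$, we thus have $\|M'-M\|\le2\eta$. Then (3) gives

$$|P'^{1/2}Mz|^2-|P'^{1/2}M'z|^2\le(1+2\lambda)(4\eta+4\eta^2)|z|^2\le|z|^2/2,$$

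which implies (4).

2) Use the first plant family of Theorem 1 with $q=2$, $h=\lambda$, and $a=40e^3/\lambda\le1/10$. Here $D\ge k^2/4\ge\max\{1,n^2/9\}$. By Lemma 2, an output that is independent of $\Theta$ passes with probability at most $2e^{-3D}$.

Let $A_0$ be $A_\Theta$ at $\Theta=0$, so that $\|A_\Theta-A_0\|\le2a/(1-a)$. Compare the true experiment with one in which $\Theta$ has the same law but the data come from $A_0$. By the chain rule, their Kullback–Leibler divergence is at most $2.5Na^2/\sigma^2$.

The output passes for $A_\Theta$ with probability at least $1/2$ in the first experiment, and at most $2e^{-3D}$ in the second. The data-processing inequality gives

$$2.5Na^2/\sigma^2\ge\tfrac12(3D-\ln2)-\ln2\ge0.45D,$$

and the claim follows. ∎

Under the hypotheses of part 2, the two bounds agree up to an absolute factor when $m\le n$ and $\sigma^2n\lambda^2\ge1$. The zero policy is admissible for every plant used in the lower bound. The samples are needed only to produce $Q_0$.

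## V. Examples

*Example 1:* Formula (13) can be checked directly for $x^+=x+u$. Let $\varphi=(1+\sqrt5)/2$. Then $P=\varphi$, $\det H=\varphi^3$, and $f_1=\varphi^{-2}$, so (13) gives

$$p_2=(\varphi^3-\varphi^{-1})^{-1}=(5-\sqrt5)/10.$$

Alternatively, regard the two rows of $Z$ as complex numbers $x$ and $u$. The event is $|1+u/x|<1$, and $u/x$ is uniform on the Riemann sphere. The event is a spherical cap of angular radius $\arctan2$. Its probability is $(1-1/\sqrt5)/2$, which is the same value.

*Example 2:* Consider single-input plants of order four under (1). An admissible policy is found in $\Theta(\lambda^2)$ trials. An initial Q-function requires $\Theta(\lambda^8)$ trials, whatever class of candidates containing the quadratics is used.

## VI. Conclusion

We determined how far the choice of the initial function can improve the initial condition of [1] on linear plants with quadratic utility and $\lambda(1-\gamma)\le1/2$. For fixed $n$, the optimal number of trials has order $\lambda^{n^2/2}$, and quadratic functions attain it. For one input, this is the $n$th power of the number needed to find a $C^1$ admissible policy. The condition remains sufficient, but in the worst case it demands more knowledge of the plant than the policy it replaces whenever $m<n$ and $\lambda$ is large.

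Two questions remain open. We do not know whether the lower bound can be strengthened to $(c\lambda)^{n^2/2}$ with an absolute constant $c$. We also have not determined the exact order of $N_\mu$ for $m\ge2$.
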